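\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|_{L_2}}

\title{An elementary proof of the error bound for probability flow ODEs under weak log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability flow ODEs turn Gaussian noise into samples from a data distribution. Kremling, Iafrate, Taheri, and Lederer bounded the 2-Wasserstein error of this procedure for weakly log-concave data, allowing for general noise schedules, time discretization, and an inexact score. Their proof rests on an invariance theorem of Conforti, which is obtained by coupling diffusions by reflection. We prove their bound, with all of its constants, by calculus. Weak log-concavity says that the data density is more log-concave than a certain mixture of two Gaussians on the line. A short maximum principle, adapted from Andrews and Clutterbuck, shows that this remains true when noise is added to both. The concavity constant in the error bound is then read off from the mixture.
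\end{abstract}

\section{Introduction}

Score-based generative models add noise to data and then remove it by following the score, the gradient of the log-density of the noisy data. The second stage can be carried out by a deterministic equation, the probability flow ODE \citep{song}. In practice, this equation is started from a Gaussian, solved on a time grid, and driven by an estimated score. How much the three resulting errors grow along the flow depends on how far the noisy densities are from being log-concave.

\citet[Theorem~7]{kitl} bound the total error under \emph{weak log-concavity}, a condition that admits multimodal data. The hard step is to carry this condition from the data to the noisy densities with sharp constants. For this they invoke a theorem of \citet{conforti}, whose proof is a second-order analysis of a reflection coupling. How much of this machinery does the error bound need? We show that the first and second derivative tests at a maximum point can replace it.

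\paragraph{Contributions}
The error bound is due to \citet{kitl}; our contribution is a simpler proof of it.
\begin{enumerate}
\item We obtain the propagation of weak log-concavity from one comparison with an explicit Gaussian mixture (Proposition~\ref{prop:comparison}). The argument uses no stochastic calculus, no approximation of the data density, and no Gaussian change of measure.
\item We deduce the full error bound, for every schedule and every step size (Theorem~\ref{thm:main}). The proof is self-contained: the papers cited below receive credit for ideas, but none of their results is assumed.
\end{enumerate}

\subsection{Related Work}

\citet{gaozhu} analyzed the sampler considered here for strongly log-concave data. \citet{gso} treated weakly log-concave data for a stochastic sampler, and \citet{kitl} extended the bound of Gao and Zhu to this class. We keep the splitting of the error introduced by Gao and Zhu, which is built into the statement of the theorem. Later Wasserstein bounds concern other samplers or other hypotheses. \citet{koike} studies denoising diffusion probabilistic models and quotes the Hessian bound that he needs for weakly log-concave data. \citet{steph} considers log-H\"older perturbations of strongly log-concave densities, and \citet{vd} work under a bound on conditional covariances.

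The proofs known to us that weak log-concavity is preserved on $\R^d$ use reflection coupling. Besides \citet[Theorem~2.1 and Lemma~3.1]{conforti}, there is the general comparison theorem of \citet[Theorem~2.2]{cce}. It covers time-dependent profiles and, up to regularity hypotheses, contains the inequality in our Proposition~\ref{prop:comparison}.

Our method comes from spectral geometry. \citet[Theorem~4.1]{ac} used a two-point maximum principle to compare the log-concavity of a solution of the heat equation with that of a one-dimensional model. Their theorem concerns the Dirichlet problem on a bounded convex domain, so it does not apply here, but the computation behind \eqref{eq:key} is theirs. Reflection coupling is its probabilistic counterpart \citep{gll}. What we add is the use of this computation on $\R^d$ with a Gaussian mixture as the model. Their analysis near the boundary is replaced by a standard quadratic weight and one integration by parts.

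\paragraph{Paper outline}
Section~\ref{sec:prelim} defines the sampler, and Section~\ref{sec:weak} presents the comparison with the mixture. The error bound is stated in Section~\ref{sec:main} and derived from two propositions in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes. All propositions are proved in the Appendix.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\nrm{X}=(\E|X|^2)^{1/2}$, and $\mathcal L(X)$ for the law of $X$. The distance $\mathcal W_2(\mu,\nu)$ is the infimum of $\nrm{X-Y}$ over all $X\sim\mu$ and $Y\sim\nu$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $1/0=\infty$. For a function $u$ on $[0,T]$, we put $\bar u(t)=u(T-t)$. Given distinct points $x,y\in\R^d$, we always write
\[
r=|x-y|,\qquad e=(x-y)/r .
\]

\section{Preliminaries on score-based generative models}\label{sec:prelim}

Let $f,g:[0,T]\to[0,\infty)$ be continuous, with $g>0$ on $(0,T]$. The forward process solves $\mathrm dX_t=-f(t)X_t\de t+g(t)\de B_t$, where $B$ is a Brownian motion in $\R^d$ and $X_0$ has the data density $p_0$. Set
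\[
c(t)=\exp\Big(\int_0^t f\Big),\qquad \sigma(t)=\int_0^t c^2g^2 .
\]
Then $X_t=X_0/c(t)+N_t$, where $N_t\sim\mathcal N(0,\sigma(t)c(t)^{-2}I_d)$ is independent of $X_0$. Hence the density $p_t$ of $X_t$ is a rescaled solution of the heat equation. With $q_s=p_0*\mathcal N(0,sI_d)$ and $b_s=\nabla\log q_s$, we have
\begin{equation}\label{eq:scaling}
p_t(x)=c(t)^d\,q_{\sigma(t)}(c(t)x),\qquad \nabla\log p_t(x)=c(t)\,b_{\sigma(t)}(c(t)x).
\end{equation}
The probability flow ODE is
\begin{equation}\label{eq:ode}
\frac{\mathrm dY_t}{\mathrm dt}=V_t(Y_t),\qquad V_t(x)=\bar f(t)x+\tfrac12\bar g^2(t)S_t(x),\qquad S_t=\nabla\log p_{T-t}.
\end{equation}

To discretize it, let $T=Kh$ with $K$ a positive integer, and put $t_k=kh$, $J_k=[t_{k-1},t_k]$, and
\[
a_k=\exp\Big(\int_{J_k}\bar f\Big),\qquad w_k(t)=\tfrac12\bar g^2(t)\exp\Big(\int_t^{t_k}\bar f\Big)\quad (t\in J_k).
\]
Given a measurable score estimate $\hat s(x,t)$, the exponential integrator produces
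\begin{equation}\label{eq:sampler}
Z_0\sim\mathcal L(N_T),\qquad Z_k=a_kZ_{k-1}+\Big(\int_{J_k}w_k\Big)\,\hat s(Z_{k-1},T-t_{k-1}),\qquad k=1,\dots,K .
\end{equation}
The output of the sampler is $Z_K$.

\section{Weak concavity}\label{sec:weak}

The following is Definition~1 of \citet{kitl}, applied to $\log p$ and written as an inequality between two points.

\begin{definition}[Weak log-concavity]\label{def:weak}
Let $\alpha>0$ and $M\ge0$. A positive $C^1$ density $p$ on $\R^d$ is $(\alpha,M)$-weakly log-concave if
\[
\ip{\nabla\log p(x)-\nabla\log p(y)}{e}\le 2\sqrt M\tanh\big(\sqrt M\,r/2\big)-\alpha r\qquad\text{for all }x\ne y .
\]
\end{definition}

\noindent Integrating along rays gives $p(x)\le p(0)\exp\{(|\nabla\log p(0)|+2\sqrt M)|x|-\alpha|x|^2/2\}$. Such a density therefore has Gaussian tails and a finite second moment.

\subsection{Propagation in time of weak log-concavity}

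Fix $\alpha_0>0$ and $M_0\geq 0$. For $s\ge0$, consider the equal-weight mixture on $\R$ of the two Gaussians with means $\pm\sqrt{M_0}/\alpha_0$ and variance $\alpha_0^{-1}+s$. Its density solves the heat equation, and its score is
\[
\beta_s(z)=\frac{\sqrt{M_0}}{1+\alpha_0s}\tanh\Big(\frac{\sqrt{M_0}\,z}{1+\alpha_0s}\Big)-\frac{\alpha_0z}{1+\alpha_0s}.
\]
In particular, $\beta_s(0)=0$ and
\begin{equation}\label{eq:slope}
\beta_s'(z)\le\beta_s'(0)=\frac{M_0}{(1+\alpha_0s)^2}-\frac{\alpha_0}{1+\alpha_0s}\le M_0 .
\end{equation}
For $(\alpha,M)=(\alpha_0,M_0)$, the right-hand side in Definition~\ref{def:weak} is exactly $2\beta_0(r/2)$. The definition thus compares $p_0$ with the mixture at time zero. This comparison persists.

\begin{proposition}[Comparison with the mixture]\label{prop:comparison}
Let $p_0$ be $(\alpha_0,M_0)$-weakly log-concave, and let $\nabla\log p_0$ be $L_0$-Lipschitz. Then
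\[
\ip{b_s(x)-b_s(y)}{e}\le2\beta_s(r/2)\qquad\text{for all }s\ge0\text{ and }x\ne y .
\]
\end{proposition}

\noindent By \eqref{eq:slope}, the right-hand side is at most $r\beta_s'(0)$. The scaling \eqref{eq:scaling} now gives
\begin{equation}\label{eq:onesided}
\ip{\nabla\log p_t(x)-\nabla\log p_t(y)}{x-y}\le-\kappa(t)|x-y|^2,
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa(t)=-c(t)^2\beta_{\sigma(t)}'(0)=c(t)^2\,\frac{\alpha_0^2\sigma(t)+\alpha_0-M_0}{(1+\alpha_0\sigma(t))^2}.
\end{equation}
This is the quantity $\alpha(t)-M(t)$ of \citet{kitl}.

\begin{remark}[Sharpness]
In dimension one, the mixture itself satisfies the hypotheses, because
\[
\tanh a-\tanh b=\frac{2\sinh(a-b)}{\cosh(a+b)+\cosh(a-b)}\le2\tanh\frac{a-b}2\qquad(a>b).
\]
For this density, $(\log p_t)''(0)=-\kappa(t)$. Hence $\kappa(t)$ cannot be increased in \eqref{eq:onesided}.
\end{remark}

\subsection{Propagation in time of Lipschitz continuity}

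Inequality \eqref{eq:onesided} controls the Hessian of $\log p_t$ from above. The bound from below is classical and follows from H\"older's inequality; see \citet{ms} for bounds of this kind.

\begin{proposition}[Lipschitz constant of the score]\label{prop:lip}
Under the hypotheses of Proposition~\ref{prop:comparison}, $\nabla\log p_t$ is Lipschitz with constant
\[
L(t)=\Big(c(t)^2\big(\sigma(t)^{-1}\wedge L_0\big)\Big)\vee\big(-\kappa(t)\big).
\]
\end{proposition}

\noindent Both propositions are proved in Appendix~\ref{app:propagation}.

\section{Main result}\label{sec:main}

We work under the three assumptions of \citet{kitl}, except that we allow $M_0=0$ and do not need $p_0$ to be twice differentiable.

\begin{assumption}[Regularity of the target]\label{ass:target}
The density $p_0$ is $(\alpha_0,M_0)$-weakly log-concave, and $\nabla\log p_0$ is $L_0$-Lipschitz.
\end{assumption}

\begin{assumption}[Lipschitz continuity in time]\label{ass:time}
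For a constant $L_1>0$, we have $|S_t(x)-S_{t_{k-1}}(x)|\le L_1h(1+|x|)$ whenever $1\le k\le K$, $t\in J_k$, and $x\in\R^d$.
\end{assumption}

\begin{assumption}[Score-matching error]\label{ass:score}
For a constant $\mathcal E>0$ and all $1\le k\le K$,
\[
\nrm{S_{t_{k-1}}(Z_{k-1})-\hat s(Z_{k-1},T-t_{k-1})}\le\mathcal E .
\]
\end{assumption}

\subsection{Error bound for general \textit{f} and \textit{g}}

\begin{theorem}[Error bound of Kremling, Iafrate, Taheri, and Lederer]\label{thm:main}
If Assumptions~\ref{ass:target}--\ref{ass:score} hold, then
\[
\mathcal W_2(\mathcal L(Z_K),p_0)\le E_0+E_1+E_2 .
\]
The initialization, discretization, and score-matching terms are
\begin{align*}
E_0&=C\exp\Big(-\frac12\int_0^Tg^2|\kappa|\Big)\nrm{X_0},\\
E_1&=\sum_{k=1}^K\Big(\prod_{j=k+1}^Ka_j\gamma_j\Big)\bigg(L_1h(1+\theta+\omega)\int_{J_k}w_k+\sqrt h\,\nu_k\Big(\int_{J_k}w_k^2\bar L^2\Big)^{1/2}\bigg),\\
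E_2&=\sum_{k=1}^K\Big(\prod_{j=k+1}^Ka_j\gamma_j\Big)\,\mathcal E\int_{J_k}w_k .
\end{align*}
Here, with $\tau=\inf\{t\in[0,T]:\alpha_0^2\sigma(t)>M_0-\alpha_0\}$ and $\inf\emptyset=T$,
\begin{align*}
C&=\exp\Big(\frac{|\alpha_0-M_0|}{\alpha_0^2\wedge1}\,\xi\int_0^\tau g^2\Big),\qquad
\xi=\sup_{0\le t\le\tau}\frac{c(t)^2}{(1\vee\sigma(t))^2},\\
\gamma_k&=1-\int_{J_k}\delta_k+\frac{L_1h}2\int_{J_k}\bar g^2,\qquad
\delta_k=\frac{w_k}{a_k}\,\bar\kappa-\frac h8\,\bar g^4\bar L^2,\\
\theta&=\frac{\nrm{X_0}}{c(T)}\sup_{0\le t\le T}\exp\Big(\int_0^t\big(\bar f-\tfrac12\bar g^2\bar\kappa\big)\Big),\qquad
\omega=\sup_{0\le t\le T}\frac{\big(\nrm{X_0}^2+d\,\sigma(t)\big)^{1/2}}{c(t)},\\
\nu_k&=(\theta+\omega)\int_{J_k}\big(\bar f+\tfrac12\bar g^2\bar L\big)+\big(L_1(T+h)+|\nabla\log p_0(0)|\big)\int_{J_k}\tfrac12\bar g^2 .
\end{align*}
\end{theorem}

\noindent To recover the formulas in \citet[Theorem~7]{kitl}, write out $w_k$ and use $\prod_{j>k}a_j=\exp(\int_{t_k}^T\bar f)$; their $\widehat Z_T$ is our $Z_K$. The only change in the constants is that their time $\tau(\alpha_0,M_0)$ is capped at $T$ here, which cannot increase $C$.

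\subsection{Comparison to the original proof}

The original argument is shortened in four places.
\begin{enumerate}
\item It obtains \eqref{eq:onesided} by factoring a Gaussian out of $p_0$, completing a square, applying Conforti's theorem, and transforming the convexity profile back. Conforti's theorem in turn requires the construction of the reflection coupling, It\^o calculus for the direction between the coupled particles, a supermartingale, and a regularization of the initial density. Proposition~\ref{prop:comparison} replaces this whole chain. This is the main simplification.
\item It obtains $L(t)$ from a conditional-variance formula for the log-Hessian of a convolution. We use H\"older's inequality.
\item It has separate results on the regime shift and on lower bounds for $\kappa$. Both are visible in the numerator of \eqref{eq:kappa}, and they serve only to put $E_0$ in its stated form.
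\item It bounds the increments of $Y$ by comparing them with those of the correctly initialized flow. We read them off from \eqref{eq:ode}.
\end{enumerate}

\section{Proof of the main result}\label{sec:proof}

Let $Y$ solve \eqref{eq:ode} with $Y_0=Z_0$, and set $\Delta_k=\nrm{Y_{t_k}-Z_k}$. The next two propositions, proved in Appendix~\ref{app:errors}, compare $Y$ with the data and with the sampler.

\begin{proposition}[Initialization error]\label{prop:init}
Under Assumption~\ref{ass:target}, $Y$ is well defined, $\mathcal W_2(\mathcal L(Y_T),p_0)\le E_0$, and $\nrm{Y_t}\le\theta+\omega$ for all $t\in[0,T]$.
\end{proposition}

\begin{proposition}[Error of one step]\label{prop:step}
Under Assumptions~\ref{ass:target}--\ref{ass:score}, for $1\le k\le K$ we have $\gamma_k>0$ and
\[
\Delta_k\le a_k\gamma_k\Delta_{k-1}+\big(L_1h(1+\theta+\omega)+\mathcal E\big)\int_{J_k}w_k+\sqrt h\,\nu_k\Big(\int_{J_k}w_k^2\bar L^2\Big)^{1/2}.
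\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Delta_0=0$, iterating Proposition~\ref{prop:step} gives $\Delta_K\le E_1+E_2$. Therefore
\[
\mathcal W_2(\mathcal L(Z_K),p_0)\le\mathcal W_2(\mathcal L(Y_T),p_0)+\Delta_K\le E_0+E_1+E_2 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among weakly log-concave densities with given parameters, a symmetric mixture of two Gaussians has the worst concavity constant at every noise level. A maximum principle proves this, and the error bound of \citet{kitl} then follows from routine estimates for ODEs. The maximum principle uses only that the model solves the heat equation and has an odd score with bounded derivative. Other one-dimensional models may therefore be useful when more is known about the data.

\appendix
\section*{Appendix}

Appendix~\ref{app:propagation} proves the two propositions on the score. Appendix~\ref{app:errors} proves the two propositions on the sampling error.

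\section{Propagation in time of Assumption~\ref{ass:target}}\label{app:propagation}

To apply a maximum principle on $\R^d$, we need crude control of the score at time zero and at infinity.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass:target}, the map $(s,x)\mapsto b_s(x)$ is continuous on $[0,\infty)\times\R^d$. For every $s_*>0$ there is a constant $A$ such that $|b_s(x)|\le A(1+|x|)$ on $[0,s_*]\times\R^d$.
\end{lemma}

\begin{proof}
Fix $s>0$ and $x$, and let $U$ have density proportional to $u\mapsto p_0(x+u)\exp(-|u|^2/(2s))$. Differentiation under the integral and integration by parts give, respectively,
\[
b_s(x)=\E\,b_0(x+U),\qquad \E\ip{U}{b_0(x+U)-U/s}=-d .
\]
Both operations are allowed because $p_0$ has Gaussian tails and $b_0$ is Lipschitz. Definition~\ref{def:weak} implies $\ip{u}{b_0(x+u)}\le m|u|$ with $m=|b_0(x)|+2\sqrt{M_0}$. Thus $\nrm{U}^2\le sd+sm\nrm{U}$, and so
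\[
|b_s(x)-b_0(x)|\le L_0\nrm{U}\le L_0\big(\sqrt{sd}+sm\big).
\]
This proves the growth bound and continuity at $s=0$. For $s>0$, the function $q_s(x)$ is positive and smooth in $(s,x)$.
\end{proof}

\subsection{Propagation in time of weak log-concavity}

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
Fix $s_*>0$. On $[0,s_*]\times\R^d\times\R^d$, put
\[
v=b_s(x)-b_s(y),\qquad \Phi(s,x,y)=\ip ve-2\beta_s(r/2),
\]
with $\Phi=0$ when $x=y$. Since $|\Phi|\le|v|+2|\beta_s(r/2)|$, Lemma~\ref{lem:growth} shows that $\Phi$ is continuous, also on the diagonal, and grows at most linearly in $(x,y)$, uniformly in $s$. By hypothesis, $\Phi\le0$ at $s=0$. We must show that $\Phi\le0$ everywhere.

\medskip\noindent\emph{Step 1: an equation for $\Phi$.}
Taking the logarithmic gradient in the heat equation $\partial_sq=\frac12\Delta q$, in dimensions $d$ and $1$, gives
\begin{equation}\label{eq:burgers}
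\partial_sb=\tfrac12\Delta b+(b\cdot\nabla)b,\qquad \partial_s\beta=\tfrac12\beta''+\beta\beta' .
\end{equation}
At a point with $s>0$ and $x\ne y$, complete $e$ to an orthonormal basis $e,e_2,\dots,e_d$. For a function $F(s,x,y)$ that is smooth near this point, define
\begin{align*}
DF&=\partial_sF-\ip{b_s(x)}{\nabla_xF}-\ip{b_s(y)}{\nabla_yF},\\
QF&=\frac{\mathrm d^2}{\mathrm d\eta^2}\bigg|_{\eta=0}\Big(F(s,x+\eta e,y-\eta e)+\sum_{i=2}^dF(s,x+\eta e_i,y+\eta e_i)\Big).
\end{align*}
From $D(x-y)=-v$ we get $Dr=-\ip ve$ and $De=-(v-\ip ve e)/r$. By \eqref{eq:burgers}, with $\beta_s$ and its derivatives evaluated at $r/2$,
\[
Dv=\tfrac12\big(\Delta b_s(x)-\Delta b_s(y)\big),\qquad
D(2\beta_s)=\beta_s''+2\beta_s\beta_s'-\beta_s'\ip ve=\beta_s''-\beta_s'\Phi .
\]
None of the displacements in $Q$ changes $e$ for small $\eta$. The first adds $\eta$ to $r/2$, and the others leave $r$ fixed. Hence $Q\Phi=\ip{\Delta b_s(x)-\Delta b_s(y)}{e}-2\beta_s''$. Since $D\Phi=\ip{Dv}{e}+\ip{v}{De}-D(2\beta_s)$, we obtain
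\begin{equation}\label{eq:key}
\big(D-\tfrac12Q\big)\Phi=\beta_s'\,\Phi-\frac{|v|^2-\ip ve^2}{r}.
\end{equation}
By \eqref{eq:slope}, the right-hand side is at most $M_0\Phi$ wherever $\Phi>0$.

\medskip\noindent\emph{Step 2: the maximum principle.}
Let $\Psi=\exp(\lambda s)(1+|x|^2+|y|^2)$, where $\lambda>3A+2d+M_0$ and $A$ is as in Lemma~\ref{lem:growth}. Since $2\ip{b_s(x)}{x}\le A(1+3|x|^2)$,
\[
\big(D-\tfrac12Q\big)\Psi=\lambda\Psi-2\exp(\lambda s)\big(\ip{b_s(x)}{x}+\ip{b_s(y)}{y}+d\big)\ge(\lambda-3A-2d)\Psi>M_0\Psi .
\]
Suppose that $\Phi$ is positive somewhere. The ratio $\Phi/\Psi$ tends to zero as $|x|+|y|\to\infty$, uniformly in $s$, so it attains a maximum $\eps>0$. At a maximum point we have $s>0$ and $x\ne y$. The function $F=\Phi-\eps\Psi$ is nonpositive and vanishes at that point. There its spatial gradient is zero, $\partial_sF\ge0$ (also if $s=s_*$), and $QF\le0$. Consequently,
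\[
0\le\big(D-\tfrac12Q\big)F<M_0\Phi-\eps M_0\Psi=0,
\]
a contradiction.
\end{proof}

\subsection{Propagation in time of Lipschitz continuity}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
The case $t=0$ holds because $L(0)\ge L_0$. For $s>0$, up to factors that do not depend on $x$,
\begin{align*}
q_s(x)\exp\Big(\frac{|x|^2}{2s}\Big)&\propto\int p_0(u)\exp\Big(\frac{2\ip xu-|u|^2}{2s}\Big)\de u,\\
q_s(x)\exp\Big(\frac{L_0|x|^2}{2}\Big)&\propto\int p_0(x+u)\exp\Big(\frac{L_0|x|^2}2-\frac{|u|^2}{2s}\Big)\de u .
\end{align*}
Both integrands are log-convex in $x$, the second because $b_0$ is $L_0$-Lipschitz. By H\"older's inequality, so are both integrals. Thus $-\nabla^2\log q_s\preceq(s^{-1}\wedge L_0)I_d$. By \eqref{eq:scaling} and \eqref{eq:onesided}, all eigenvalues of $-\nabla^2\log p_t$ lie between $\kappa(t)$ and $c(t)^2(\sigma(t)^{-1}\wedge L_0)$, hence in $[-L(t),L(t)]$.
\end{proof}

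\section{Proofs of the error estimates}\label{app:errors}

\subsection{Proof of Proposition~\ref{prop:init}}

\begin{proof}
By Lemma~\ref{lem:growth} and Proposition~\ref{prop:lip}, the field $V$ is continuous on $[0,T]\times\R^d$ and uniformly Lipschitz in space. It therefore generates a flow $\varphi_t$. We recall why $\varphi_t$ maps $p_T$ to $p_{T-t}$. For $t<T$, the Fokker--Planck equation reads $\partial_t(p_{T-t})+\operatorname{div}(p_{T-t}V_t)=0$. By Liouville's formula, $p_{T-t}(\varphi_t(x))\det\nabla\varphi_t(x)$ is then constant in $t$, which is the claim. The case $t=T$ follows by continuity.

The proposition concerns only the law of $Y$, so we may take $Y_t=\varphi_t(N_T)$. Let $\tilde X_t=\varphi_t(X_T)\sim p_{T-t}$. Then $\tilde X_0-Y_0=X_0/c(T)$, and \eqref{eq:onesided} gives
\[
\frac{\mathrm d}{\mathrm dt}|\tilde X_t-Y_t|^2\le\big(2\bar f-\bar g^2\bar\kappa\big)(t)\,|\tilde X_t-Y_t|^2 .
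\]
Integrating,
\begin{equation}\label{eq:gronwall}
\nrm{\tilde X_t-Y_t}\le\frac{\nrm{X_0}}{c(T)}\exp\Big(\int_0^t\big(\bar f-\tfrac12\bar g^2\bar\kappa\big)\Big)\le\theta .
\end{equation}
Since $\nrm{\tilde X_t}=\nrm{X_{T-t}}\le\omega$, we get $\nrm{Y_t}\le\theta+\omega$.

Write $\kappa_-=(-\kappa)\vee0$. At $t=T$, inequality \eqref{eq:gronwall} yields
\[
\mathcal W_2(\mathcal L(Y_T),p_0)\le\exp\Big(-\frac12\int_0^Tg^2\kappa\Big)\nrm{X_0}
=\exp\Big(\int_0^Tg^2\kappa_--\frac12\int_0^Tg^2|\kappa|\Big)\nrm{X_0}.
\]
By \eqref{eq:kappa}, $\kappa_-$ vanishes on $(\tau,T]$. On $[0,\tau]$ it is at most $|\alpha_0-M_0|\,\xi/(\alpha_0^2\wedge1)$, because $1+\alpha_0\sigma\ge(\alpha_0\wedge1)(1\vee\sigma)$. Hence $\int_0^Tg^2\kappa_-\le\log C$, and the last display is at most $E_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

\begin{proof}
All integrals are over $J_k$. Put $y=Y_{t_{k-1}}$, $z=Z_{k-1}$, and
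\[
G(x)=x+\frac1{a_k}\int w_k(t)S_t(x)\de t .
\]
Variation of constants in \eqref{eq:ode} gives $Y_{t_k}=a_ky+\int w_k(t)S_t(Y_t)\de t$. Subtracting \eqref{eq:sampler}, we find
\begin{equation}\label{eq:split}
Y_{t_k}-Z_k=a_k\big(G(y)-G(z)\big)+\int w_k(t)R_t\de t,
\end{equation}
where
\[
R_t=\big[S_t(Y_t)-S_t(y)\big]+\big[S_t(z)-S_{t_{k-1}}(z)\big]+\big[S_{t_{k-1}}(z)-\hat s(z,T-t_{k-1})\big].
\]

\noindent\emph{The map $G$.}
Expand the square and use \eqref{eq:onesided}, Proposition~\ref{prop:lip}, the bound $w_k\le\frac12a_k\bar g^2$, and the Cauchy--Schwarz inequality. For $x\ne x'$, this gives
\[
0\le\frac{|G(x)-G(x')|^2}{|x-x'|^2}\le1-\frac2{a_k}\int w_k\bar\kappa+\frac h4\int\bar g^4\bar L^2=1-2\int\delta_k\le\Big(1-\int\delta_k\Big)^2 .
\]
Thus $1-\int\delta_k\ge\frac12$, and this number is a Lipschitz constant for $G$. In particular, $\gamma_k>0$.

\medskip\noindent\emph{The remainder $R_t$.}
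Let $t\in J_k$. Applying Assumption~\ref{ass:time} at $x=0$ along the times $t,t_{k-1},t_k,\dots,t_K$ takes at most $K+1$ steps, so $|S_t(0)|\le L_1(T+h)+|\nabla\log p_0(0)|$. By Propositions~\ref{prop:lip} and~\ref{prop:init},
\[
\nrm{V_t(Y_t)}\le\big(\bar f+\tfrac12\bar g^2\bar L\big)(t)\,(\theta+\omega)+\tfrac12\bar g^2(t)|S_t(0)| .
\]
Integrating \eqref{eq:ode} therefore gives $\nrm{Y_t-y}\le\nu_k$. Also, $\nrm{z}\le\theta+\omega+\Delta_{k-1}$. We bound the three brackets in $R_t$ by Proposition~\ref{prop:lip}, Assumption~\ref{ass:time}, and Assumption~\ref{ass:score}, in this order:
\[
\nrm{R_t}\le\bar L(t)\nu_k+L_1h(1+\theta+\omega+\Delta_{k-1})+\mathcal E .
\]

\noindent\emph{Conclusion.}
Minkowski's inequality in \eqref{eq:split} yields
\[
\Delta_k\le\Big(a_k\Big(1-\int\delta_k\Big)+L_1h\int w_k\Big)\Delta_{k-1}+\big(L_1h(1+\theta+\omega)+\mathcal E\big)\int w_k+\nu_k\int w_k\bar L .
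\]
The coefficient of $\Delta_{k-1}$ is at most $a_k\gamma_k$, since $w_k\le\frac12a_k\bar g^2$. Finally, $\int w_k\bar L\le\sqrt h\,(\int w_k^2\bar L^2)^{1/2}$.
\end{proof}

\begin{thebibliography}{12}

\bibitem[Andrews and Clutterbuck(2011)]{ac}
B.~Andrews and J.~Clutterbuck.
Proof of the fundamental gap conjecture.
\emph{Journal of the American Mathematical Society}, 24:899--916, 2011.

\bibitem[Chaintron et~al.(2025)]{cce}
L.-P. Chaintron, G.~Conforti, and K.~Eichinger.
Propagation of weak log-concavity along generalised heat flows via Hamilton--Jacobi equations.
arXiv:2508.07931, 2025.

\bibitem[Conforti(2024)]{conforti}
G.~Conforti.
Weak semiconvexity estimates for Schr\"odinger potentials and logarithmic Sobolev inequality for Schr\"odinger bridges.
\emph{Probability Theory and Related Fields}, 2024. arXiv:2301.00083.

\bibitem[Gao and Zhu(2024)]{gaozhu}
X.~Gao and L.~Zhu.
Convergence analysis for general probability flow ODEs of diffusion models in Wasserstein distances.
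arXiv:2401.17958, 2024.

\bibitem[Gentiloni-Silveri and Ocello(2025)]{gso}
M.~Gentiloni-Silveri and A.~Ocello.
Beyond log-concavity and score regularity: improved convergence bounds for score-based generative models in $\mathcal W_2$-distance.
arXiv:2501.02298, 2025.

\bibitem[Gong et~al.(2013)]{gll}
F.~Gong, H.~Li, and D.~Luo.
A probabilistic proof of the fundamental gap conjecture via the coupling by reflection.
arXiv:1303.2459, 2013.

\bibitem[Koike(2026)]{koike}
Y.~Koike.
Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process.
arXiv:2605.18069, 2026.

\bibitem[Kremling et~al.(2025)]{kitl}
G.~Kremling, F.~Iafrate, M.~Taheri, and J.~Lederer.
Non-asymptotic error bounds for probability flow ODEs under weak log-concavity.
arXiv:2510.17608, 2025.

\bibitem[Mikulincer and Shenfeld(2023)]{ms}
D.~Mikulincer and Y.~Shenfeld.
On the Lipschitz properties of transportation along heat flows.
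In \emph{Geometric Aspects of Functional Analysis}. Springer, 2023.

\bibitem[Song et~al.(2021)]{song}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
Score-based generative modeling through stochastic differential equations.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[St\'ephanovitch(2026)]{steph}
A.~St\'ephanovitch.
Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities.
arXiv:2604.06065, 2026.

\bibitem[Vardanyan and Dalalyan(2026)]{vd}
E.~Vardanyan and A.~Dalalyan.
Wasserstein guarantees for DDIM with randomized score estimators.
arXiv:2612.49447, 2026.

\end{thebibliography}
\end{document}
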